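# A Limit to Hammering Universal Verification Conditions Modulo One-Sided Linear Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Bernays–Schönfinkel fragment over simple linear real arithmetic, BS(SLR), finitely many test points decide both satisfiability and universal conjectures. We show that the second property can fail while the first one holds. If clause premises may also contain tolerances $x-y\le c$ with $c\ge 0$, but not their negations, then test points still decide satisfiability. The conjecture $\forall y.P(y)$, however, becomes undecidable, already with binary predicates and one non-Horn clause. Decidability returns for Horn clauses and for unary predicates. More generally, one additional inequality with coefficients of both signs leaves universal conjectures decidable exactly if it is a gap-order constraint. We also give a Horn fragment, with bounded variables, weighted sums and no strict lower bounds, that has a Datalog hammer for satisfiability. Its universal conjectures, which may contain these sums, are $\Pi^1_1$-complete.

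## 1 Introduction

A supervisor is a small set of rules that monitors several variants of a safety-critical software component. Bromberger et al. [1] formalize supervisors in BS(SLR), where an arithmetic atom compares one variable with a number. Safety conditions then become satisfiability questions, and invariants become universal conjectures. Both are decided by instantiating the clauses with finitely many test points. For Horn clauses this yields a translation to Datalog, the *Datalog hammer*.

In [1], the step from satisfiability to universal conjectures is cheap: a conjecture with $m$ variables needs $m$ test points per interval instead of one. This suggests that universal conjectures can be handled for any constraints that have test points for satisfiability. We show that they cannot.

The first obstacle arises from a natural requirement. A supervisor that compares numerical outputs should accept them if they agree up to a tolerance. Its rules therefore need premises $x-y\le c$ with $c\ge0$. Satisfiability is still decided by an explicit finite set of test points (Theorem 4). Our first contribution is that the conjecture $\forall y.P(y)$ is nevertheless undecidable (Theorem 7). This holds for one fixed set of rules, where only the facts vary. The rules have predicates of arity at most two, and all but one of them are Horn.

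Our second contribution concerns the Datalog hammer itself. We consider Horn clauses over $[0,1]$ whose only other constraints are $x\le0$, $2x\le y$ and $2x\le y+1$. The test points $0$ and $1$ decide their satisfiability. Yet it is $\Pi^1_1$-complete whether they entail $P(y_1,y_2)$ for all $y_1,y_2\ge0$ with $y_1+y_2\le1$ (Theorem 11). So neither the true nor the false conjectures are recursively enumerable.

Our third contribution marks the borders of the first result. With tolerances, universal conjectures are decidable for Horn clauses and for unary predicates (Theorem 12). Moreover, suppose that premises may use bounds and one further inequality with coefficients of both signs. Then universal conjectures are decidable if and only if this inequality says that $y$ exceeds $x$ by at least, or by more than, a fixed amount $e\ge0$ (Theorem 13).

**Related Work:** It is remarked in [1] that difference constraints make the search for a counterexample undecidable. The underlying results [3, 4] use equations such as $y=x+1$, and they make satisfiability itself undecidable. They say nothing about fragments that have test points. Boigelot, Fontaine and Vergain [6] prove undecidability for real difference logic with unary predicates, allowing negation and arbitrary quantifiers. On the positive side, Voigt [5] decides satisfiability with differences between bounded variables, and Revesz [8] evaluates Datalog with integer gap-order constraints. The sorted hammer [2] admits more general inequalities if they reduce to bounds after instantiating arguments with finitely many derivable values. We know of no earlier arithmetic fragment of Bernays–Schönfinkel logic with test points for satisfiability and undecidable universal conjectures.

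Several of our tools are borrowed. The test points of Section 3 come from the projection argument of [1, 7] and from rounding as in [18]. Reducing from the contractibility of loops is an idea from distributed computing [9, 10], and it has also been used for homomorphisms from grids [19]. Our arrays are the discrete homotopies of [11]. The Horn reduction recognizes faulty computations, as in the universality problem for timed automata [12], and it uses two-head automata [14] to do so. The decidability results are reductions to known theorems, chiefly those of Colcombet and Löding [15] and of Voigt [5].

Section 2 fixes notation, and Section 3 provides the test points. Section 4 contains the two undecidability results, and Section 5 the decidable cases. Section 6 concludes.

## 2 Preliminaries

**Clauses and Conjectures:** A clause has the form $\Lambda\parallel\Delta\to H$. Its *constraint* $\Lambda$ is a conjunction of linear arithmetic atoms, $\Delta$ is a conjunction of free atoms, and $H$ is a disjunction of free atoms. The clause states that $\Lambda\wedge\Delta$ implies $H$ for all values of the variables. It is *Horn* if $H$ has at most one atom. There are no uninterpreted constants. Free atoms contain only variables, and a number $c$ in a free atom abbreviates a fresh variable $x$ with the constraint $x=c$.

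An interpretation *over* $U\subseteq\mathbb R$ interprets the free predicates as relations on $U$, and variables then range over $U$. The default is $U=\mathbb R$. A *counterexample over $U$* to a universal conjecture $\forall\bar y.\phi$ for a finite clause set $N$ consists of a model $\mathcal A$ of $N$ over $U$ and a tuple $\bar a$ from $U$ with $\mathcal A\not\models\phi(\bar a)$. We write $N\models\forall\bar y.\phi$ if there is no counterexample over $\mathbb R$. For a finite set $B$ of test points, $\operatorname{gnd}_B(N)$ is the set of ground instances of $N$ over $B$.

**One-Sided Arithmetic:** Let $\Gamma$ be a set of arithmetic atoms, closed under substituting variables for variables. In $\mathrm{BS}(\Gamma)$, clause constraints are conjunctions of atoms from $\Gamma$. We do not assume that $\Gamma$ is closed under negation. In a universal conjecture, $\phi$ is any Boolean combination of free atoms and atoms from $\Gamma$. The Horn fragment is $\mathrm{HBS}(\Gamma)$.

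**Definition 1.**

- SLR consists of the *bounds* $x\triangleleft c$ with $c\in\mathbb Z$ and $\triangleleft\in\{<,\le,=,\ne,\ge,>\}$.
- TOL consists of SLR and the *tolerances* $x-y\le c$ with $c\in\mathbb N$.
- SUM consists of the atoms $c\le x$, $\;x<c$, $\;\sum_i a_ix_i\le c$ and $\sum_i a_ix_i\le y+c$ with $a_i\in\mathbb N$ and $c\in\mathbb Z$. In $\mathrm{BS(SUM)}$, each clause must contain a lower and an upper bound for each of its variables.

Thus BS(TOL) extends BS(SLR). The fragment BS(SUM) lacks the bounds $x>c$ and $x\ne c$, but it has the half-open ranges $l\le x<u$ used in the ignition tables of [1].

## 3 The Theory of Test Points for One-Sided Arithmetic

We move models between domains by pulling them back. A map $h:U\to U'$ *preserves* an arithmetic atom if it sends every solution in $U$ to a solution. For an interpretation $\mathcal A$ over $U'$, let $h^*\mathcal A$ be the interpretation over $U$ that satisfies $Q(\bar a)$ exactly if $\mathcal A\models Q(h(\bar a))$.

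**Lemma 2.** If $h$ preserves all constraint atoms of $N$ and $\mathcal A\models N$, then $h^*\mathcal A\models N$.

*Proof.* Suppose that an assignment $\beta$ falsifies a clause in $h^*\mathcal A$. Then $h\circ\beta$ satisfies its constraint and gives its free atoms the same truth values in $\mathcal A$. So it falsifies the clause in $\mathcal A$. ∎

Tolerances survive two operations, rounding and cutting off large values. Hence every false conjecture fails on some finite grid. Let $G_m=\frac1{m+1}\mathbb Z$.

**Lemma 3.** Let $N$ be a BS(TOL) clause set and $\forall\bar y.\phi$ a conjecture with at most $m$ variables, where $m\ge1$. Let $M\in\mathbb N$ exceed the absolute values of all constants. The following are equivalent.

1. There is a counterexample over $\mathbb R$.
2. There is a counterexample over $G_m$.
3. There is a counterexample over $G_m\cap[-D,D']$ for some $D,D'\in G_m$ with $D,D'\ge M$.

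*Proof.* (1)⇒(2): Let $(\mathcal A,\bar a)$ be a counterexample. The entries of $\bar a$ have at most $m$ nonzero fractional parts. So there is an increasing bijection $g$ of $\mathbb R$ with $g(0)=0$ and $g(x+1)=g(x)+1$ such that $g^{-1}(\bar a)$ lies in $G_m$. Both $g$ and $g^{-1}$ preserve all bounds and all comparisons of a difference with an integer. Pull $\mathcal A$ back along the restriction of $g$ to $G_m$.

(2)⇒(3): Restrict the model to a sufficiently large interval.

(3)⇒(1): Let $\rho$ fix the integers. Let it send any other $x$ to the nearest point of $G_m\cap(\lfloor x\rfloor,\lfloor x\rfloor+1)$, with ties broken downwards. Then $\rho$ preserves bounds. It is monotone and commutes with integer translations, so it also preserves tolerances.

Let $\kappa(x)=\max(-D,\min(x,D'))$. This map preserves the bounds of $N$. It preserves tolerances because $\kappa(x)-\kappa(y)\le\max(0,x-y)$. Finally, $\kappa\circ\rho$ is the identity on $G_m\cap[-D,D']$. Pulling back along it therefore keeps the counterexample. ∎

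For satisfiability, the size of the grid can be read off the clauses.

**Theorem 4.** Let $M\in\mathbb N$ exceed the absolute values of all constants of $N$. Then $N$ and $\operatorname{gnd}_B(N)$ are equisatisfiable in each of the following cases.

1. $N$ is in BS(TOL) and $B=\frac12\mathbb Z\cap[-M,M]$.
2. $N$ is in BS(SUM), the bounds of each clause confine its variables to $[l,u]$ with $l,u\in\mathbb Z$, and $B=\mathbb Z\cap[l,u]$.

*Proof.* Every model over $\mathbb R$ restricts to a model over $B$. In case 1, the converse is (3)⇒(1) of Lemma 3 with $\phi=\bot$ and $m=1$.

In case 2, a model over $B$ is also a model over $\mathbb Z$, since the additional instances have false constraints. The map $x\mapsto\lfloor x\rfloor$ preserves SUM. For the last kind of atom, this holds because $\sum_i a_i\lfloor x_i\rfloor$ is an integer that is at most $y+c$, and hence at most $\lfloor y\rfloor+c$. The other kinds are immediate. Now apply Lemma 2. ∎

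The set $\operatorname{gnd}_B(N)$ has singly exponential size. So satisfiability is in NEXPTIME for both fragments, and in EXPTIME for Horn clauses. In the Horn case we also obtain a Datalog hammer as in [1]: replace each constraint atom by a fresh predicate, and list its solutions in $B$ as facts.

## 4 Two Undecidable Verification Problems

### Tolerances and the Contraction of Loops

The usual reductions need a successor relation. Tolerances do not provide one, because they are always satisfied by equal values. What they can express is that nearby points behave similarly. We use this discrete form of continuity to describe a continuous image of a square. The counterexample chooses the size of the square.

Let $K$ be a simplicial complex with vertex set $V$. We write $u\sim v$ if $u=v$ or $\{u,v\}$ is an edge. A *walk* of length $\ell$ is a sequence $w_0\sim w_1\sim\dots\sim w_\ell$. It is a *loop at $o$* if $w_0=w_\ell=o$. We use three classical facts.

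- **(F1)** Some finitely presented group has a $\Sigma^0_1$-complete word problem (Novikov and Boone; see [16, Ch. 12]).
- **(F2)** Every finitely presented group is the fundamental group of a finite connected simplicial complex [16, Ch. 11].
- **(F3)** Every element of the fundamental group at a vertex $o$ is represented by a loop at $o$. Such a loop is null-homotopic exactly if it can be turned into the trivial loop by the following moves and their inverses: replace $uu$ by $u$, or replace $uvu'$ by $uu'$ when $\{u,v,u'\}$ spans a simplex [17, Ch. 6].

**Lemma 5.** There are a finite complex $K$ and a vertex $o$ such that (i) all loops of length at most four, at any vertex, are null-homotopic, and (ii) the set of null-homotopic loops at $o$ is $\Sigma^0_1$-hard.

*Proof.* Apply (F2) to the group from (F1). The open stars of the vertices are contractible and cover the complex. Subdivide barycentrically until every walk of length four lies in one of these original stars. This is possible by the Lebesgue number lemma, and it gives (i). Now fix a loop at $o$ for each generator and for its inverse. Concatenating these loops reduces the word problem to the set in (ii). ∎

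We state the reduction for an arbitrary constraint $x'\preceq x$, since we need this in Section 5. We only assume integers $t_0<t_1<\cdots$ such that for all $i$:

- **(S1)** if $x'\le t_{i+1}$ and $x\ge t_i$, then $x'\preceq x$;
- **(S2)** if $x'\ge t_{i+2}$ and $x\le t_i$, then $x'\not\preceq x$.

The main instance is the tolerance $x'-x\le1$ with $t_i=i$.

We read $C_v(x,y)$ as "the point $(x,y)$ has colour $v$". The clause set $N_K$ is:

$$
\begin{array}{lrll}
(1)&&\to\bigvee_{v\in V}C_v(x,y)\\
(2)&x\preceq x',\ x'\preceq x\parallel&C_u(x,y),\,C_v(x',y)\to\bot&\text{for }u\not\sim v\\
(3)&y\preceq y',\ y'\preceq y\parallel&C_u(x,y),\,C_v(x,y')\to\bot&\text{for }u\not\sim v\\
(4)&&C_v(x,y)\to P(x),\qquad C_v(x,y)\to P(y)&\text{for }v\ne o\\
(5)&&\to C_o(t_0,y)\\
(6)&z\preceq x\parallel&E(z)\to C_o(x,t_0)\\
(7)&x\preceq z\parallel&E(z)\to P(x)
\end{array}
$$

A loop $w=w_0\dots w_\ell$ at $o$ is written on the line $y=t_0$ by the facts

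$$F_w=\{C_{w_{\lfloor i/2\rfloor}}(t_i,t_0)\mid 0\le i\le2\ell\}\cup\{E(t_{2\ell+2})\}.$$

If $P(a)$ is false, then the square $[t_0,a]^2$ carries $w$ on its bottom side and the colour $o$ on its other three sides. Its colouring is then a contraction of $w$.

**Lemma 6.** $N_K\cup F_w\not\models\forall y.P(y)$ if and only if $w$ is null-homotopic.

*Proof.* ⇒: Take a model in which $P(a)$ is false. By (7) and (S1), $a>t_{2\ell+3}$. Choose $k$ with $t_k\le a<t_{k+1}$. Put $s_i=t_i$ for $i\le k$, and $s_{k+1}=a$. By (S1), $s_i\preceq s_{i+1}$ and $s_{i+1}\preceq s_i$ for all $i\le k$.

By (1), for $0\le i,j\le k+1$ we can choose a colour $\chi(i,j)$ that holds at $(s_i,s_j)$. On the boundary we choose as follows.

- For $j=0$ and $i\le2\ell$, take $w_{\lfloor i/2\rfloor}$, which holds by $F_w$.
- For $j=0$ and $i>2\ell$, take $o$, which holds by (6) and (S1).
- For $i=0$, take $o$, which holds by (5).
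- For $i=k+1$ or $j=k+1$, the only possible colour is $o$, by (4).

These choices agree at the corners. By (2) and (3), horizontal and vertical neighbours in $\chi$ are related by $\sim$. So $\chi$ defines a continuous map from the edges of a square grid into $K$. By Lemma 5(i), this map extends over each grid cell. The boundary loop is therefore null-homotopic, and it is $w$ with some vertices repeated.

⇐: By (F3) there is a sequence $w=w^0,w^1,\dots,w^n$ of loops at $o$ that ends in the trivial loop, where each step inserts or deletes one vertex. For $i,j\in\mathbb N$, let $\chi(i,j)$ be the $i$-th vertex of $w^j$ if it exists, and $o$ otherwise. Then $\chi(0,j)=o$ and $\chi(i,j)\sim\chi(i+1,j)$. Deleting a vertex from a row either keeps the entry at position $i$ or replaces it by its right neighbour. Hence also $\chi(i,j)\sim\chi(i,j+1)$. Choose $D\ge\ell+2$ such that $\chi(i,j)=o$ whenever $i>D$ or $j>D$.

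Let $h(x)$ be the largest $j$ with $t_{2j}\le x$, and let $h(x)=0$ for $x<t_0$. If $h(x)=j$ and $h(x')\ge j+2$, then $x<t_{2j+2}$ and $x'\ge t_{2j+4}$. So (S2) gives

$$x'\preceq x\ \Longrightarrow\ h(x')\le h(x)+1.\tag{$*$}$$

Let $C_v(x,y)$ hold iff $\chi(h(x),h(y))=v$. Let $P(x)$ hold iff $h(x)\le D$, and let $E$ hold only at $t_{2\ell+2}$.

The facts and the clauses (1), (4) and (5) hold by construction. Clauses (2) and (3) follow from $(*)$. In (6) we have $h(z)=\ell+1$, so $h(x)\ge\ell$ by $(*)$, and $\chi(h(x),0)=o$. In (7), $(*)$ gives $h(x)\le\ell+2\le D$. Thus we have a model, and $P(t_{2D+2})$ is false in it. ∎

**Theorem 7.** There is a fixed BS(TOL) clause set $N$ for which the following problem is $\Pi^0_1$-complete: given a finite set $F$ of facts, does $N\cup F\models\forall y.P(y)$ hold? The predicates of $N$ have arity at most two, its clauses have at most three variables, and only one clause is not Horn. Its only arithmetic atoms have the forms $x=0$ and $x-y\le1$.

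*Proof.* Take $N=N_K$ with the constraint $x'-x\le1$ and $t_i=i$. Hardness follows from Lemmas 5 and 6. By Lemma 3(3), the false conjectures are recursively enumerable. ∎

So every false conjecture fails on one of the finite grids of Lemma 3, but no computable function of the input bounds the size of that grid. No other computable choice of test points works either, and neither does any effective translation into a decidable logic.

**Example 8.** Lemma 6 only uses property (i) of Lemma 5. Let $K$ be a cycle with five vertices, and let $w$ go around it once. Then the conjecture holds, and it expresses that a disc does not retract onto its boundary. If we replace $K$ by the cone over this cycle, then $w$ contracts and the conjecture fails.

### Weighted Sums and Horn Clauses

The reduction above needs the disjunction (1) to guess a colouring. In the Horn case, the counterexample itself must carry the guess. We store an infinite computation in the binary digits of one real number, and let Horn clauses search it for errors.

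Consider a nondeterministic two-counter machine with instructions $1,\dots,k$, started at instruction 1 with both counters zero. A computation is *recurring* if it visits instruction 1 infinitely often. The existence of a recurring computation is $\Sigma^1_1$-hard [13].

An infinite binary word with infinitely many ones has the form $0^{n_1}10^{n_2}1\cdots$. We group the numbers $n_i$ into consecutive quadruples $(q,c_1,c_2,z)$. The word is *legal* if

- the first quadruple begins with $(1,0,0)$, and
- for consecutive quadruples, $(q,c_1,c_2)\to(q',c_1',c_2')$ is a step of the machine, and $z'=z-1$ unless $q=1$.

A legal word describes a recurring computation, since $z$ cannot decrease forever. Conversely, a recurring computation gives a legal word: let $z$ be the number of steps until the machine is next at instruction 1. Legal words contain infinitely many zeros, because $q\ge1$.

A *two-head automaton* has finitely many states, an initial state $s_0$ and an accepting state $s_f$. A transition $(s,i,d,s')$ lets head $i\in\{1,2\}$ read the bit $d$ and advance. Both heads start at the first position. An infinite word is accepted if some finite run reaches $s_f$.

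**Lemma 9.** From the machine one can compute a two-head automaton that accepts a word with infinitely many ones exactly if the word is not legal.

*Proof.* The automaton either checks the first quadruple or guesses a faulty step. In the second case it moves both heads over the same number of quadruples, and head 2 over one more. It then scans the next four pairs of zero blocks in lockstep. In its state it records each block length, capped at $k+1$, and the difference within each pair, capped at $\pm2$. These data determine whether the step is correct. ∎

We represent a head by a pair $\bar x=(x_1,x_2)$. Reading the bit $d$ is described by the SUM constraint

$$\Lambda_d(\bar x,\bar x'):\qquad 2x_1\le x_1'+d,\qquad 2x_2\le x_2'+1-d.$$

For $u\in\{0,1\}^n$, let $0.u=\sum_i u_i2^{-i}$. A *$u$-chain from $\bar a$* is a sequence $\bar a=\bar x^0,\dots,\bar x^n$ in $[0,1]^2$ such that $\Lambda_{u_i}(\bar x^{i-1},\bar x^i)$ holds for $1\le i\le n$.

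**Lemma 10.** Let $\bar a\in[0,1]^2$. A $u$-chain from $\bar a$ exists iff $a_1\le0.u+2^{-n}$ and $a_2\le1-0.u$. One with $x^n_1\le0$ exists iff $a_1\le0.u$ and $a_2\le1-0.u$.

*Proof.* By induction, every chain satisfies

$$a_1\le0.u+2^{-n}x_1^n,\qquad a_2\le(1-2^{-n}-0.u)+2^{-n}x_2^n.$$

This proves necessity. Sufficiency is trivial for $n=0$. For $n\ge1$, put $\bar x^n=(1,1)$ for the first claim and $\bar x^n=(0,1)$ for the second. Define $\bar x^{n-1},\dots,\bar x^1$ by making the constraints tight. These points lie in $[0,1]^2$. The remaining constraint $\Lambda_{u_1}(\bar a,\bar x^1)$ is exactly the assumed condition. ∎

**Theorem 11.** It is $\Pi^1_1$-complete whether an HBS(SUM) clause set entails

$$\forall y_1y_2.\ \bigl(0\le y_1,\ 0\le y_2,\ y_1+y_2\le1\parallel\ \to P(y_1,y_2)\bigr).$$

Hardness holds for clauses that have at most one free premise, confine all variables to $[0,1]$, and otherwise use only the atoms $x\le0$, $2x\le y$ and $2x\le y+1$.

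*Proof.* Take the automaton from Lemma 9. Let $N$ consist of the following clauses, with the bounds $0\le x\le1$ added for all variables:

$$
\begin{array}{rll}
&\to A_{s_f}(\bar x,\bar z)\\
\Lambda_d(\bar x,\bar x')\parallel&A_{s'}(\bar x',\bar z)\to A_s(\bar x,\bar z)&\text{for each transition }(s,1,d,s')\\
\Lambda_d(\bar z,\bar z')\parallel&A_{s'}(\bar x,\bar z')\to A_s(\bar x,\bar z)&\text{for each transition }(s,2,d,s')\\
x_1\le0\parallel&\to Z(\bar x)\\
\Lambda_d(\bar x,\bar x')\parallel&Z(\bar x')\to Z(\bar x)&\text{for }d\in\{0,1\}\\
&A_{s_0}(\bar x,\bar x)\to P(\bar x),\qquad Z(\bar x)\to P(\bar x)
\end{array}
$$

The conjecture follows from $N$ iff it holds in the least model of $N$. In that model, $P(\bar a)$ holds for $\bar a\in[0,1]^2$ iff one of the following is true.

- **(a)** Some path of transitions from $s_0$ to $s_f$ reads $u$ with head 1 and $u'$ with head 2, and there are a $u$-chain and a $u'$-chain from $\bar a$.
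- **(b)** For some $u$, we have $a_1\le0.u$ and $a_2\le1-0.u$.

Suppose that there is no legal word, and let $\bar a$ satisfy the constraint of the conjecture. Choose a binary expansion $a_1=0.\alpha$. Every prefix $u$ of $\alpha$ satisfies $0.u\le a_1\le0.u+2^{-|u|}$ and $a_2\le1-a_1\le1-0.u$. By Lemma 10 there is a $u$-chain from $\bar a$. If $\alpha$ has finitely many ones, then $a_1=0.u$ for some prefix $u$, and (b) holds. Otherwise the automaton accepts $\alpha$, and (a) holds.

Now suppose that $\alpha$ is legal. Put $a_1=0.\alpha$ and $a_2=1-a_1$. Since $\alpha$ has infinitely many zeros and ones, $a_1$ is not a dyadic rational. So (b) fails. By Lemma 10, a $u$-chain from $\bar a$ exists only if $0.u\le a_1\le0.u+2^{-|u|}$, which means that $u$ is a prefix of $\alpha$. Thus (a) would give an accepting run on $\alpha$, and it fails too.

Hence the conjecture holds iff the machine has no recurring computation. This proves hardness.

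For membership, a Horn set entails $P(\bar a)$ iff some finite derivation tree for $P(\bar a)$ or for $\bot$ has solvable constraints. For each tree, quantifier elimination turns this into a computable quantifier-free linear condition on $\bar a$. The conjecture is therefore an arithmetical statement preceded by universal real quantifiers. ∎

By Theorem 4, the test points $0$ and $1$ decide satisfiability for all clause sets over $[0,1]$ with these atoms. This remains true if the atom $y_1+y_2\le1$ from the conjecture is also used in clauses.

## 5 The Borders of Decidability

**Horn Clauses and Unary Predicates:** Theorem 7 needs both its disjunction and its binary predicates. For the Horn case we use the decidability of boundedness for cost monadic logic over finite trees [15], in the following form.

- **(F4)** Given a monadic second-order (MSO) formula $\xi(X)$ over finite trees on a ranked alphabet, it is decidable whether there is a $k$ such that every tree has a set $X$ of at most $k$ nodes satisfying $\xi$.

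**Theorem 12.** Universal conjectures are decidable for (i) BS(TOL) with predicates of arity at most one, and (ii) HBS(TOL).

*Proof.* (i) Condition (3) of Lemma 3 asks for a finite linear order with unary predicates and a marked origin that has at least $(m+1)M$ points on either side. Each bound and each tolerance is first-order definable from the order and the origin. So the condition is an instance of MSO satisfiability over finite words, which is decidable by the Büchi–Elgot–Trakhtenbrot theorem.

(ii) By Lemma 3 we may work over $G_m$, and after scaling over $\mathbb Z$. There we write all bounds as $x\le c$ or $x\ge c$, splitting clauses where necessary. Let $M\ge2$ exceed the absolute values of all resulting constants.

*Stretching a counterexample.* For $\bar a\in\mathbb Z^m$, consider the distances between consecutive elements of $\{-M,\dots,M\}\cup\{a_1,\dots,a_m\}$. Replace each distance that is at least $M$ by $n$, keeping $[-M,M]$ in place. The resulting tuple has the form $\bar b+n\bar\jmath$ with $|j_i|\le m$. All pairs $(\bar b,\bar\jmath)$ that arise already come from tuples in $[-(m+1)M,(m+1)M]^m$, so we can list them.

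For $n\ge M$, the tuples $\bar a$ and $\bar b+n\bar\jmath$ satisfy the same arithmetic atoms of $\phi$. For large $n$, some monotone 1-Lipschitz map of $\mathbb Z$ fixes $[-M,M]$ pointwise and sends $\bar b+n\bar\jmath$ to $\bar a$. It preserves the constraints of $N$. By Lemma 2, a counterexample at $\bar a$ thus yields one at $\bar b+n\bar\jmath$ for all large $n$, with the same truth values for all atoms of $\phi$.

Fix a pair $(\bar b,\bar\jmath)$ and a disjunct of the disjunctive normal form of $\neg\phi$ whose arithmetic literals hold at $\bar b+n\bar\jmath$ for $n\ge M$. Let $N_n$ be $N$ together with the free literals of this disjunct at $\bar b+n\bar\jmath$, written as unit clauses. It remains to decide whether $N_n$ is satisfiable for all large $n$. The set $N_n$ is Horn. Its bounds have the form $x\le e+nf$ or $x\ge e+nf$ with $|f|\le m$, where $e$ and $f$ do not depend on $n$.

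*Refutations as weighted graphs.* A *skeleton* is a finite tree labelled with clauses of $N_n$, with $n$ left symbolic. Its root has the conclusion $\bot$. Each node has one child per free premise, and the conclusion of that child has the same predicate.

The graph of a skeleton has one vertex for each node and each variable of its clause. A tolerance $x-y\le c$ gives an edge of weight $c$ from $y$ to $x$. Corresponding arguments of a premise and of its child's conclusion are joined by edges of weight $0$ in both directions. Then $N_n$ is unsatisfiable iff the bounds and edge constraints of some skeleton have an integer solution.

A *conflict* is a possibly empty path from a vertex with an upper bound $e+nf$ to a vertex with a lower bound $e'+nf'$ whose weight is less than $(e'-e)+n(f'-f)$. A conflict clearly excludes a solution. If there is none, choose an integer $L$ above all lower bounds. Give each vertex the minimum of $L$ and of all values "upper bound plus weight of a path to this vertex". Since all weights are nonnegative, this is a solution.

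*Boundedness.* Let $n\ge1$ be at least twice as large as every $|e'-e|$. Then paths with $f'<f$ are never conflicts. Call a skeleton *dead* if it has a conflict with $f'=f$; this does not depend on $n$. Call a path from an upper bound to a lower bound *rising* if $f'>f$. Let $\delta(t)\in\mathbb N\cup\{\infty\}$ be the least weight of a rising path in the skeleton $t$.

A skeleton that is not dead is solvable if $\delta(t)\ge(2m+1)n$, and unsolvable if $\delta(t)<n/2$. So $N_n$ is satisfiable for all large $n$ iff $\delta$ is bounded on the skeletons that are not dead.

Let $\xi(X)$ say that the tree is not a skeleton, or is dead, or has a rising path whose edges of positive weight all belong to nodes in $X$. This is expressible in MSO: a set of vertices is a fixed-length tuple of sets of nodes, so reachability and reachability with weight below a given constant are definable.

A path of weight $k$ has at most $k$ edges of positive weight. Conversely, a simple path whose positive edges belong to $k$ nodes has weight $O(k)$. Hence the boundedness of $\delta$ is the question that (F4) decides for $\xi$. ∎

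**Adding One Inequality:** Let $\theta$ be an inequality $\sum_{i=1}^k a_ix_i\triangleleft c$ with $\triangleleft\in\{<,\le\}$, nonzero integers $a_i$ and $c\in\mathbb Z$. We call $\theta$ *mixed* if it has coefficients of both signs. It is a *gap-order constraint* if it is equivalent to $x+e\triangleleft y$ for a rational $e\ge0$. Let $\mathrm{SLR}+\theta$ consist of the bounds and of all instances of $\theta$ over arbitrary variables.

**Theorem 13.** Let $\theta$ be mixed. Universal conjectures are decidable for $\mathrm{BS}(\mathrm{SLR}+\theta)$ if and only if $\theta$ is a gap-order constraint. In the undecidable cases, the conjecture $\forall y.P(y)$ suffices.

*Proof.* Suppose that $\theta$ is not a gap-order constraint, and let $a_1>0>a_2$. If $k\ge3$, use bounds to fix $x_3,\dots,x_k$ to integers that make the remaining constant positive. In all cases we obtain a constraint $x'\triangleleft\lambda x+d$ with $\lambda>0$, where $\lambda\ne1$ or $d>0$.

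Reflecting the real line maps bounds to bounds and, after exchanging the two variables, replaces $\lambda$ by $1/\lambda$. So assume $\lambda\ge1$. If $\lambda=1$, chain several copies of the constraint through auxiliary variables to obtain $d>1$. Call the resulting constraint $x'\preceq x$.

There is an integer $t_0$ with $t+1\preceq t$ for all $t\ge t_0$. Let $t_{i+1}$ be the largest integer with $t_{i+1}\preceq t_i$. This sequence is strictly increasing. Property (S1) follows from monotonicity, and (S2) from monotonicity and the maximality of $t_{i+1}$. Lemmas 5 and 6 now give undecidability.

Conversely, let $\theta$ be $x+e\triangleleft y$. After scaling, $e\in\mathbb N$. Let $M\in\mathbb N$ exceed the absolute values of all constants, and let $(\mathcal A,\bar a)$ be a counterexample with $\bar a\in\mathbb R^m$.

Consider the distances outside $[-M,M]$ between consecutive elements of $\{-M,M,a_1,\dots,a_m\}$. Shorten each distance that exceeds $M$ to $M$. The new tuple satisfies the same arithmetic atoms of $\phi$. It is sent to $\bar a$ by a piecewise linear map that fixes $[-M,M]$ pointwise and has all slopes at least 1. This map preserves $\theta$ and the bounds of $N$, so the new tuple also belongs to a counterexample. The bijection $g$ from the proof of Lemma 3 then moves it into $G_m\cap[-(m+1)M,(m+1)M]$.

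It therefore suffices to decide the satisfiability of finitely many clause sets $N'$, each expressing $N\wedge\neg\phi(\bar a)$ for a rational tuple $\bar a$. By [5, Theorem 20], satisfiability is decidable for clauses with rational bounds, comparisons of two variables, and difference constraints whose variables are bounded from both sides in the clause. This settles the case $e=0$.

For $e>0$, let $L$ exceed the absolute values of all constants in $N'$. Replace $\theta(x,y)$ by

$$\theta^*(x,y):=\ (-L\le x,y\le L\wedge\theta(x,y))\ \vee\ (x<y\wedge x<-L)\ \vee\ (x<y\wedge y>L)$$

and split the clauses. The result $N^*$ lies in the decidable fragment. Since $\theta$ implies $\theta^*$, every model of $N^*$ is a model of $N'$.

For the other direction, let $\mathcal A\models N'$ and let $B\subseteq\mathbb R$ be finite. Take the continuous map that fixes $[-L,L]$ pointwise and has a sufficiently large slope outside. It preserves the bounds of $N'$, and it sends solutions of $\theta^*$ in $B$ to solutions of $\theta$. As in Lemma 2, the pull-back of $\mathcal A$ satisfies $\operatorname{gnd}_B(N^*)$. By propositional compactness, $N^*$ is satisfiable. ∎

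## 6 Conclusion

Test points for satisfiability do not imply test points for universal conjectures. Satisfiability only needs a constraint-preserving map onto a finite set. The argument of [1] also moves every counterexample into one finite set that is known in advance. This further step fails with the single premise $x-y\le1$, and no other decision procedure can replace it. Among mixed inequalities, only the gap-order constraints keep universal conjectures decidable. The restriction to Horn clauses restores decidability for tolerances. It does not do so for weighted sums, where the Datalog hammer decides satisfiability while universal conjectures are $\Pi^1_1$-complete.

Theorem 13 does not cover inequalities whose coefficients all have the same sign, and the conjecture in Theorem 11 uses the constraint $y_1+y_2\le1$. We have also not determined the complexity of the Horn case in Theorem 12. An efficient hammer for that case would allow invariants of Horn supervisors with tolerances to be verified by a Datalog engine.
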